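# A SHORT PROOF OF GROUP-LEVEL SUPPORT RECOVERY FOR THE GROUP LASSO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits a theorem of Kadkhodaie Elyaderani, Jain, Druce, Gonella, and Haupt: under block coherence conditions, the group Lasso identifies the non-zero groups of a random group-sparse signal from noisy linear measurements. We give a short, complete proof whose only outside tools are the Golden–Thompson inequality and Hoeffding's lemma. The hardest step, the conditioning of a random block subdictionary, is proved by drawing the blocks one at a time and following the triangular half of their Gram matrix. This needs neither Poissonization nor decoupling. One tail bound then handles both the noise and the signs. The argument uses weaker conditions on the dictionary and gives a smaller failure probability. We also show that the sign assumption of the original theorem must be understood to center the group directions, since the statement is false otherwise.

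***Index Terms***— Group Lasso, support recovery, block coherence, random subdictionaries, primal-dual witness.

## 1. INTRODUCTION

A basic task in high-dimensional estimation is to decide which parts of a structured signal are present when there are fewer measurements than unknowns. Here the signal $\beta^*\in\mathbb R^p$ is seen through

$$y=X\beta^*+w, \tag{1}$$

where $X\in\mathbb R^{n\times p}$, with $n<p$, is a fixed dictionary and $w\in\mathbb R^n$ is noise. The coordinates are divided into $G$ known groups,

$$\beta^*=\big[(\beta_1^*)^T\ \cdots\ (\beta_G^*)^T\big]^T,\qquad \beta^*_g\in\mathbb R^{d_g}, \tag{2}$$

of which only $s$ are non-zero. The group Lasso, with weights $\lambda_g>0$, is the estimator

$$\widehat\beta\in\arg\min_{\beta\in\mathbb R^p}F(\beta),\qquad F(\beta):=\frac12\|y-X\beta\|^2+\sum_{g=1}^G\lambda_g\|\beta_g\|. \tag{3}$$

Theorem 2.1 of [1] gives computable conditions under which $\widehat\beta$ is unique, has the correct non-zero groups, and is accurate on each of them. Our purpose is to prove that theorem simply.

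### 1.1. Related works

The proof in [1] is a primal-dual witness construction resting on four probabilistic lemmata; details, with different constants, appear in [2]. Three lemmata control three pieces of the dual vector through the Hoeffding and Hanson–Wright inequalities. The fourth says that a random block subdictionary is well conditioned, and it is imported from Bajwa, Duarte, and Calderbank [3]. Their proof passes to independent block selectors (Poissonization) and then extends to blocks the moment estimates of Tropp [4], which rely on decoupling and the noncommutative Khintchine inequality.

For groups of size one, the simplest conditioning proof we know is that of Chrétien and Darses [5]. It uses Poissonization, a tail decoupling inequality, and three applications of the matrix Chernoff bound. Ruetz and Schnass [6] follow the same plan. The recent work of Schnass [7] uses matrix martingales, but decouples first. These works also treat average coherence or non-uniform supports, which the theorem of [1] does not need and which we do not address. For groups of size one, a conditioning criterion of the same form as ours is in [8].

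Several ideas below are borrowed. The witness construction is from Wainwright [9], and the comparison of its dual vector with the true directions follows [1, 10]. Random signs are used as in Candès and Plan [11]. Barg, Mazumdar, and Wang [12] expose a support sequentially to bound scalar sums of coherences. Iterating the Golden–Thompson inequality is the method of Ahlswede and Winter [13], with martingale versions in [14, 15]. Stopping a matrix process so that it controls its own increments is a device used, for example, in [16]. The Gaussian averaging in Lemma 3.3 is as in [17].

### 1.2. Our Contributions

The main simplification is a direct proof of the conditioning step. Write the off-diagonal part of the Gram matrix of the chosen blocks as $U+U^T$, with $U$ triangular in the order of drawing. Each draw adds one positive semidefinite term to $UU^T$. The conditional mean of that term is small as long as the earlier blocks are well conditioned, and they are well conditioned as long as $UU^T$ is small. One recursion therefore replaces Poissonization, decoupling, and the repeated concentration bounds. We are not aware of an earlier use of this argument for random subdictionaries.

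The second simplification concerns the other three lemmata. We attach one sub-Gaussian vector to each group and bound its norm. The error bound, the perturbation of the directions, and dual feasibility then follow deterministically.

### 1.3. Organization

Section 2 states the model and the theorem and deduces the result of [1]. Section 3 contains the full proof, with its two probabilistic lemmata in Section 3.1. Section 4 concludes.

### 1.4. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\preceq$ for the semidefinite order. Let $[G]=\{1,\dots,G\}$ and $a\vee b=\max\{a,b\}$. Logarithms are natural, and $L:=\log p\ge\log2$.

The block of $X$ belonging to group $g$ is $X_g$. For $T\subseteq[G]$, the matrix $X_T$ and the vector $\beta_T$ collect the blocks in $T$, and $d_T:=\sum_{g\in T}d_g$. Empty matrices have norm zero. The extreme group sizes are $d_{\min}$ and $d_{\max}$, and $\mathcal G(\beta):=\{g:\beta_g\ne0\}$. The block coherences are

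$$\mu_B:=\max_{g\ne i}\|X_g^TX_i\|,\qquad \mu_I:=\max_g\|X_g^TX_g-I\|. \tag{4}$$

For $g\notin T$, the triangle inequality gives

$$\|X_g^TX_T\|^2=\Big\|\sum_{i\in T}X_g^TX_iX_i^TX_g\Big\|\le |T|\,\mu_B^2. \tag{5}$$

## 2. RECOVERY GUARANTEES

Let $S:=\mathcal G(\beta^*)$, and call $\theta_g:=\beta_g^*/\|\beta_g^*\|$ the direction of the group $g\in S$. The signal model is as follows.

- $M_1$: The set $S$ is uniformly distributed over the subsets of $[G]$ of size $s$.
- $M_2$: The signs are balanced, in the sense that $\mathbb E[\theta_g\mid S]=0$ for $g\in S$.
- $M_3$: Given $S$, the directions $\theta_g$, $g\in S$, are independent.

In [1], the second assumption says that each non-zero entry takes either sign with equal probability. If this holds given the magnitudes of the entries, then $M_2$ follows, because each entry of $\theta_g$ is a sign times a function of those magnitudes. Centering is also what the Hoeffding step in [1] requires. The marginal identity $\mathbb E\,\mathrm{sign}(\beta^*)=0$ displayed there is not enough by itself for any proof, as Example 2.3 shows.

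**Theorem 2.1.** *Let $\beta^*$ satisfy $M_1$–$M_3$, and let $w\sim\mathcal N(0,\sigma^2I)$, with $\sigma>0$, be independent of $\beta^*$. Choose*

$$\epsilon\ge\sqrt{\frac{(1+\mu_I)\log(pG)}{d_{\min}}}, \tag{6}$$

*and put $\tau:=\sigma(1+\epsilon)$ and $\lambda_g:=4\tau\sqrt{d_g}$. Suppose that*

$$
\begin{aligned}
&B_1:\quad \mu_I\le\frac1{12},\\
&B_2:\quad s\|X\|^2\le\frac{G}{280}\quad\text{and}\quad s\mu_B^2\le\frac{d_{\min}}{2500\,d_{\max}^2L},\\
&B_3:\quad \|\beta_g^*\|\ge10\tau\big(\sqrt{d_S}+\sqrt{d_g}\big)\Big(1\vee\sqrt{\frac{s}{d_{\max}L}}\Big)\quad\text{for all }g\in S.
\end{aligned}
$$

*Then, with probability at least $1-2p^{-3/2}$, problem (3) has a unique solution $\widehat\beta$, its group-level support is $\mathcal G(\widehat\beta)=S$, and*

$$\|\widehat\beta_g-\beta_g^*\|\le5\tau\big(\sqrt{d_g}+\sqrt{d_S}\big)\quad\text{for all }g\in S. \tag{7}$$

The choices of $\epsilon$ and $\lambda_g$, the bound (7), and condition $B_3$ (called $A_3$ there) are exactly those of [1]. The other hypotheses of [1] are

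$$
\begin{aligned}
&A_1:\quad \mu_I\le c_0,\ \text{ together with an upper bound on $\mu_B$ involving } c_1,\\
&A_2:\quad s\le\min\Big\{\frac{c_2G}{\|X\|^2L},\ \frac{d_{\min}}{d_{\max}^2}\,\frac{c_3}{\mu_B^2L}\Big\}.
\end{aligned}
$$

The constants are non-negative, with $c_1\le0.004$, $c_2\le\frac1{14}(\frac14-3c_0-48c_1)$, and $c_3=\min\{c_2,0.0004\}$.

**Corollary 2.2** (Theorem 2.1 of [1])**.** *With $A_1,A_2$ in place of $B_1,B_2$, the conclusions of Theorem 2.1 hold with probability at least $1-14p^{-2\log2}$.*

*Proof.* The constraints force $c_0\le1/12$, $c_2\le1/56$, and $c_3\le1/2500$. This gives $B_1$ and the second half of $B_2$. For the first half we may assume $s\ge1$. Since $\|X\|^2\ge1-\mu_I\ge11/12$,

$$p\ge G\ge56\,s\|X\|^2\log p\ge51\log p.$$

Starting from $p\ge2$, this gives $p>35>e^3$ and then $p>153>e^5$. Hence $G\ge280\,s\|X\|^2$. Finally, $2\log2<3/2$. ∎

Thus the bound on $\mu_B$ in $A_1$ can be dropped, and the logarithm in the first term of $A_2$ can be replaced by a constant. The next example concerns only the meaning of the sign assumption and is not used in the proof.

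**Example 2.3** (Marginally fair signs do not suffice)**.** Let $X=[\,I_N\ \ N^{-1/2}\mathbf 1\,]\otimes I_2$, with $G=N+1$ groups of size two. Then $\mu_I=0$, $\mu_B=N^{-1/2}$, and $\|X\|^2=2$. Take $s=\lfloor N^{2/3}\rfloor$ and $\sigma=1$. For large $N$, conditions $A_1$ and $A_2$ hold with $c_0=0$, $c_1=0.004$, and $c_2=0.0004$. All weights equal a common $\lambda\ge1$.

Let the active groups be independently $R(2,-1)$ or $R(-1,2)$, with equal probability. Every active entry then has a fair sign, yet $\langle u,\theta_g\rangle=1/\sqrt5>2/5$ for $u=(1,1)$. Take $R$ so large that $B_3$ holds and that (7) forces $\langle u,\widehat\beta_g\rangle\ge\frac25\|\widehat\beta_g\|$ on $S$.

Suppose that $G\notin S$ and the conclusions of the theorem hold. Split $w$ and $r=y-X\widehat\beta$ into $N$ pairs. By the optimality conditions (8) below, $r_g=\lambda\widehat\beta_g/\|\widehat\beta_g\|$ for $g\in S$, while $r_g=w_g$ for the other $g\le N$. The condition for the last group gives

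$$\sqrt2\,\lambda\ge\langle u,X_G^Tr\rangle\ge\frac{2\lambda s}{5\sqrt N}+\frac1{\sqrt N}\sum_{g\in[N]\setminus S}\langle u,w_g\rangle .$$

Given $S$, the last term is a centered Gaussian of variance at most $2$. Since $s/\sqrt N\to\infty$ and $\Pr(G\in S)\to0$, the probability of the conclusions tends to zero.

## 3. PROOF

We begin with the usual optimality conditions.

**Lemma 3.1.** *A vector $\beta$ minimizes $F$ if and only if, for every $g$,*

$$X_g^T(y-X\beta)=\lambda_gz_g, \tag{8}$$

*where $\|z_g\|\le1$, and $z_g=\beta_g/\|\beta_g\|$ whenever $\beta_g\ne0$. If also $\|z_g\|<1$ for all $g\notin\mathcal G(\beta)$ and $X_{\mathcal G(\beta)}$ has full column rank, then $\beta$ is the only minimizer.*

*Proof.* The first claim is the condition $0\in\partial F(\beta)$. For the second, expand the square and use $\|\beta_g+v_g\|\ge\|\beta_g\|+\langle z_g,v_g\rangle$ on $\mathcal G(\beta)$ to get

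$$F(\beta+v)-F(\beta)\ge\frac12\|Xv\|^2+\sum_{g\notin\mathcal G(\beta)}\lambda_g(1-\|z_g\|)\|v_g\|.$$

The right side is positive unless $v=0$. ∎

**Two events.** Let $A:=X_S^TX_S$ and

$$E_1:=\Big\{\|A-I\|\le\frac13\Big\}.$$

On $E_1$ the eigenvalues of $A$ lie in $[\frac23,\frac43]$, so

$$\|A^{-1}\|\le\frac32,\qquad\|A^{-1}-I\|\le\frac12. \tag{9}$$

Let $\theta$ stack the directions, and let $\Lambda$ be block diagonal with blocks $\lambda_gI_{d_g}$, $g\in S$. On $E_1$, define the orthogonal projection $\Pi:=I-X_SA^{-1}X_S^T$ and, for $g\notin S$, the matrix $Q_g:=X_g^TX_SA^{-1}\Lambda$. By (5), (9), and $B_2$,

$$\|Q_g\|\le\sqrt s\,\mu_B\cdot\frac32\cdot4\tau\sqrt{d_{\max}}\le\frac\tau8\sqrt{\frac{d_{\min}}{d_{\max}L}}. \tag{10}$$

Attach to each group the vector

$$\xi_g:=\begin{cases}X_g^Tw,&g\in S,\\ X_g^T\Pi w+Q_g\theta,&g\notin S,\end{cases}$$

and let

$$E_2:=\Big\{\|\xi_g\|\le\frac52\tau\sqrt{d_g}\ \text{ for all }g\in[G]\Big\}.$$

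Lemmata 3.2 and 3.3 below show that $\Pr(E_1\cap E_2)\ge1-2p^{-3/2}$. Assume that both events occur. The rest of the argument is deterministic.

**The error bound.** Let $\check\beta$ minimize $F$ among the vectors that vanish outside $S$, and put $h:=\check\beta_S-\beta_S^*$. Lemma 3.1, applied to the dictionary $X_S$, gives $X_S^T(w-X_Sh)=\Lambda z$, with $z=(z_g)_{g\in S}$ as in (8). That is,

$$h=A^{-1}b,\qquad b:=X_S^Tw-\Lambda z. \tag{11}$$

Each block satisfies $\|b_g\|\le\|\xi_g\|+\lambda_g\le\frac{13}2\tau\sqrt{d_g}$, so $\|b\|\le\frac{13}2\tau\sqrt{d_S}$. Writing $h=b+(A^{-1}-I)b$ and using (9) and $d_g\le d_S$, we obtain

$$\|h_g\|\le\frac{13}2\tau\sqrt{d_g}+\frac{13}4\tau\sqrt{d_S}\le5\tau\big(\sqrt{d_g}+\sqrt{d_S}\big).$$

This is (7) for $\check\beta$.

**No active group is lost.** Comparing the last bound with $B_3$ gives

$$\frac{2\|h_g\|}{\|\beta_g^*\|}\le\min\Big\{1,\sqrt{\frac{d_{\max}L}s}\Big\}\quad\text{for }g\in S.$$

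In particular $\check\beta_g\ne0$, so $\mathcal G(\check\beta)=S$ and $z_g=\check\beta_g/\|\check\beta_g\|$. Both $z_g$ and $\theta_g$ lie within distance $\|h_g\|/\|\beta_g^*\|$ of $\check\beta_g/\|\beta_g^*\|$. Hence $\|z_g-\theta_g\|^2\le d_{\max}L/s$, and summing over $S$ gives

$$\|z-\theta\|\le\sqrt{d_{\max}L}. \tag{12}$$

**No inactive group enters.** By (11), the residual is

$$y-X\check\beta=w-X_Sh=\Pi w+X_SA^{-1}\Lambda z.$$

For $g\notin S$, the event $E_2$ and the bounds (10) and (12) now give

$$\|X_g^T(y-X\check\beta)\|=\|\xi_g+Q_g(z-\theta)\|\le\frac52\tau\sqrt{d_g}+\frac\tau8\sqrt{d_{\min}}<\lambda_g.$$

Since $A$ is invertible, Lemma 3.1 shows that $\check\beta$ is the unique solution of (3). This proves Theorem 2.1. ∎

### 3.1. Useful Lemmata

We use two classical inequalities.

- *Golden–Thompson* [18, 19]: $\operatorname{tr}e^{M+Y}\le\operatorname{tr}(e^Me^Y)$ for real symmetric matrices $M$ and $Y$ of the same size.
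- *Hoeffding's lemma* [20]: $\mathbb Ee^Z\le e^{c^2/2}$ for a real random variable $Z$ with $\mathbb EZ=0$ and $|Z|\le c$.

**Lemma 3.2.** *Under $M_1$, $B_1$, and $B_2$, we have $\Pr(E_1^c)\le p^{-3/2}$.*

*Proof.* We may assume $s\ge1$. Generate $S$ by drawing $g_1,\dots,g_s$ uniformly without replacement. Let $S_k:=\{g_1,\dots,g_k\}$, and let $\mathbb E_k$ denote expectation given the first $k$ draws. Let $V_k\in\mathbb R^{n\times p}$ be $X$ with the blocks outside $S_k$ set to zero. With $t:=256L$, define

$$C_k:=V_{k-1}^TX_{g_k},\qquad W_k:=\sum_{j\le k}C_jC_j^T,\qquad\Phi_k:=\operatorname{tr}e^{tW_k}.$$

Thus $V_0=0$, $W_0=0$, and $\Phi_0=p$.

*A small potential implies good conditioning.* List the blocks of $X_{S_k}$ in the order drawn. Then

$$X_{S_k}^TX_{S_k}-I=D+U+U^T,$$

where $D$ is block diagonal with $\|D\|\le\mu_I$, and $U$ has blocks $X_{g_i}^TX_{g_j}$ for $i<j$ and zeros elsewhere. Apart from zero rows and the order of the rows, $U$ is the matrix $[C_1\ \cdots\ C_k]$. Hence $\|U\|^2=\|W_k\|\le t^{-1}\log\Phi_k$, and

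$$\Phi_k\le p^4\quad\Longrightarrow\quad\|X_{S_k}^TX_{S_k}-I\|\le\frac1{12}+2\cdot\frac18=\frac13. \tag{13}$$

*Good conditioning makes the potential grow slowly.* Suppose $\Phi_{k-1}\le p^4$, so that $\|V_{k-1}\|^2\le4/3$ by (13). Put $Y:=tC_kC_k^T$. The index $g_k$ is uniform over more than $G-s$ remaining groups, and $\sum_gX_gX_g^T=XX^T$. Therefore

$$\mathbb E_{k-1}Y\preceq\frac t{G-s}V_{k-1}^TXX^TV_{k-1}\preceq\frac43\cdot\frac{t\|X\|^2}{G-s}\,I\preceq\frac{4L}{3s}\,I.$$

The last step uses $G-s\ge256\,s\|X\|^2$, which follows from $B_2$ and $\|X\|^2\ge1-\mu_I\ge11/12$.

By (5) and $B_2$, we also have $\|Y\|\le ts\mu_B^2\le256/2500<1/8$. Since $Y\succeq0$ and $e^x\le1+\frac98x$ on $[0,\frac18]$,

$$\mathbb E_{k-1}e^Y\preceq\Big(1+\frac{3L}{2s}\Big)I\preceq p^{3/(2s)}I.$$

The Golden–Thompson inequality then gives

$$\mathbb E_{k-1}\Phi_k\le\operatorname{tr}\big(e^{tW_{k-1}}\,\mathbb E_{k-1}e^Y\big)\le p^{3/(2s)}\,\Phi_{k-1}. \tag{14}$$

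*Iteration.* Let $\Psi_k:=\min\{\Phi_k,p^4\}$. Then $\mathbb E_{k-1}\Psi_k\le p^{3/(2s)}\Psi_{k-1}$ always holds. If $\Phi_{k-1}\le p^4$, this follows from (14), and otherwise $\Psi_k\le p^4=\Psi_{k-1}$. Consequently $\mathbb E\Psi_s\le p^{3/2}\Psi_0=p^{5/2}$. By (13) and Markov's inequality,

$$\Pr(E_1^c)\le\Pr(\Psi_s\ge p^4)\le p^{-3/2}.\qquad∎$$

**Lemma 3.3.** *Under the hypotheses of Theorem 2.1, $\Pr(E_2^c\mid S)\le p^{-3/2}$ for every $S$ for which $E_1$ holds.*

*Proof.* Condition on such an $S$, which fixes $\Pi$ and the matrices $Q_g$. Take $g\in[G]$ and $a\in\mathbb R^{d_g}$. The noise term of $\langle a,\xi_g\rangle$ is a centered Gaussian with variance at most $\sigma^2\|X_ga\|^2\le\sigma^2(1+\mu_I)\|a\|^2$.

For $g\notin S$ there are also the terms $\langle(Q_g^Ta)_i,\theta_i\rangle$, $i\in S$. They are centered, bounded in absolute value by $\|(Q_g^Ta)_i\|$, and independent of each other and of the noise. Hoeffding's lemma and (10) thus give, for every $g$,

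$$\mathbb Ee^{\langle a,\xi_g\rangle}\le e^{\nu\|a\|^2/2},\qquad\nu:=\sigma^2(1+\mu_I)+\frac{\tau^2}{64L}.$$

Substitute $a=\gamma/\sqrt{2\nu}$ and average over an independent $\gamma\sim\mathcal N(0,I_{d_g})$. This yields

$$\mathbb Ee^{\|\xi_g\|^2/(4\nu)}\le\mathbb Ee^{\|\gamma\|^2/4}=2^{d_g/2}\le e^{d_g/2}.$$

By Markov's inequality, outside an event of probability at most $(pG)^{-3/2}$,

$$\|\xi_g\|^2\le\nu\big(2d_g+6\log(pG)\big)\le\sigma^2(3+6\epsilon^2)d_g+\frac{\tau^2}{64}(3d_g+12)\le\frac{25}4\tau^2d_g.$$

The middle step uses (6), $B_1$, $\log(pG)\le2L$, and $2/L<3$. In the last step, the two terms are at most $6\tau^2d_g$ and $\frac14\tau^2d_g$. A union bound over the $G$ groups finishes the proof. ∎

## 4. CONCLUSION

The recovery guarantee of [1] follows from two events, each controlled by one exponential moment. The conditioning of the active blocks, previously the deepest ingredient, reduces to a single recursion for the triangular half of their Gram matrix. The proof keeps the original weights, signal strength condition, and error bound, and it lowers the failure probability from $14p^{-2\log2}$ to $2p^{-3/2}$.

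## 5. REFERENCES

[1] M. Kadkhodaie Elyaderani, S. Jain, J. Druce, S. Gonella, and J. Haupt, "Group-level support recovery guarantees for group Lasso estimator," in *Proc. IEEE ICASSP*, 2017.

[2] M. Kadkhodaie Elyaderani, S. Jain, J. Druce, S. Gonella, and J. Haupt, "Improved support recovery guarantees for the group Lasso with applications to structural health monitoring," arXiv:1708.08826, 2017.

[3] W. U. Bajwa, M. F. Duarte, and R. Calderbank, "Conditioning of random block subdictionaries with applications to block-sparse recovery and regression," *IEEE Trans. Inf. Theory*, vol. 61, no. 7, pp. 4060–4079, 2015.

[4] J. A. Tropp, "Norms of random submatrices and sparse approximation," *C. R. Math. Acad. Sci. Paris*, vol. 346, pp. 1271–1274, 2008.

[5] S. Chrétien and S. Darses, "Invertibility of random submatrices via tail-decoupling and a matrix Chernoff inequality," *Statist. Probab. Lett.*, vol. 82, pp. 1479–1487, 2012.

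[6] S. Ruetz and K. Schnass, "Submatrices with non-uniformly selected random supports and insights into sparse approximation," *SIAM J. Matrix Anal. Appl.*, vol. 42, no. 3, pp. 1268–1289, 2021.

[7] K. Schnass, "Conditioning of incoherent sub-dictionaries sampled from a coherent dictionary," arXiv:2606.24323, 2026.

[8] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, vol. 25, no. 1, pp. 1–24, 2008.

[9] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Trans. Inf. Theory*, vol. 55, no. 5, pp. 2183–2202, 2009.

[10] G. Obozinski, M. J. Wainwright, and M. I. Jordan, "Support union recovery in high-dimensional multivariate regression," *Ann. Statist.*, vol. 39, no. 1, pp. 1–47, 2011.

[11] E. J. Candès and Y. Plan, "Near-ideal model selection by $\ell_1$ minimization," *Ann. Statist.*, vol. 37, no. 5A, pp. 2145–2177, 2009.

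[12] A. Barg, A. Mazumdar, and R. Wang, "Restricted isometry property of random subdictionaries," arXiv:1506.06345, 2015.

[13] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Trans. Inf. Theory*, vol. 48, no. 3, pp. 569–579, 2002.

[14] R. I. Oliveira, "Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges," arXiv:0911.0600, 2009.

[15] J. A. Tropp, "Freedman's inequality for matrix martingales," *Electron. Commun. Probab.*, vol. 16, pp. 262–270, 2011.

[16] R. Kyng and S. Sachdeva, "Approximate Gaussian elimination for Laplacians: fast, sparse, and simple," in *Proc. IEEE FOCS*, 2016.

[17] D. Hsu, S. M. Kakade, and T. Zhang, "A tail inequality for quadratic forms of subgaussian random vectors," *Electron. Commun. Probab.*, vol. 17, no. 52, 2012.

[18] S. Golden, "Lower bounds for the Helmholtz function," *Phys. Rev.*, vol. 137, pp. B1127–B1128, 1965.

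[19] C. J. Thompson, "Inequality with applications in statistical mechanics," *J. Math. Phys.*, vol. 6, pp. 1812–1813, 1965.

[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
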